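# Choosing the Tiers After Seeing the Data: Optimal Simultaneous Inference for the Probability of Benefit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of tiered benefit depends on thresholds that could have been placed elsewhere. We determine how accurately its sharp, covariate-adjusted bounds can be inferred for all thresholds at once and, more generally, for any family of monotone definitions of benefit. Without covariates, every family admits a confidence band of accuracy $n^{-1/2}$. With covariates, the optimal accuracy is governed by the Vapnik–Chervonenkis (VC) dimension $d$ of the family, as if both potential outcomes were observed. It lies between $\sqrt{d/n}$ and $\sqrt{d\log(en/d)/n}$, and has exact order $\sqrt{K\log(en/K)/n}$ for $K\ge3$ tiers. With no limit on the number of tiers, it is $n^{-1/3}$ for bounded outcome densities and $n^{-2/5}$ for smooth positive ones. For lower limits it improves to $\sqrt{\log n/n}$ if the treated and untreated densities cross at most twice, but three crossings restore the cube-root rate. The lower bounds hold even when the analyst's working model is exactly right, and the matching bands remain valid when it is wrong. We also give a single-pass substitution estimator with finite-sample guarantees at exceptional laws.

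## 1. Introduction

Whether a treatment helps an individual is a statement about two potential outcomes, of which only one is observed. The probability of this event can therefore only be bounded. Covariates narrow the bounds, but they also turn them into averages of individual optimization problems, for which inference is nonregular.

Before bounding this probability, one must decide what counts as help. De Aguas, Krumscheid, Pensar and Biele (2025) count a move to a higher tier of the outcome. They fix the tiers in advance and study inference at *exceptional laws*, where the individual problems have tied solutions. Other authors count a gain larger than a fixed margin. In either case the guarantee is lost if the definition is chosen after looking at the data. This paper determines what it costs to keep the guarantee.

**Settings:** We observe $n$ independent copies of $O=(W,A,Y)$, with covariates $W$, a binary exposure $A$ and a continuous outcome $Y$. We want limits that contain the sharp bounds simultaneously for a family of definitions of benefit. Coverage must hold in finite samples, with no model for the outcome and no margin condition. The *price* of the family is the smallest amount by which such limits must exceed the sharp bounds.

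**Applied motivation:** The ADHD study of de Aguas et al. uses the official mastery tiers of a national test. A reader may ask whether its conclusions survive other tiers. Data-driven cutpoints are a well-known source of spurious findings (Altman et al., 1994), and comparisons of test scores can change under monotone rescaling (Bond and Lang, 2013). A simultaneous band lets the reader try any tiers, margin or scale.

**Main contribution:** Theorem 1 is a Vapnik–Chervonenkis theorem for partially identified probabilities of benefit. It determines the worst-case price of an arbitrary family up to a logarithmic factor, and shows that this factor is needed for tiers. Theorem 2 gives exact rates when the number of tiers is unrestricted.

| Definitions of benefit | Conditional outcome densities | Price |
|---|---|---|
| VC dimension $d$ | arbitrary | $\sqrt{d/n}$, up to $\sqrt{\log(en/d)}$ |
| at most $K$ tiers | arbitrary | $\sqrt{K\log(en/K)/n}$ |
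| all tiers, or all definitions | bounded | $n^{-1/3}$ |
| all tiers, or all definitions | bounded below, Lipschitz or smoother | $n^{-2/5}$ |
| all tiers, lower limits | bounded, at most two crossings | $\sqrt{\log n/n}$ |

De Aguas et al. close by asking for an online estimator that stays in the parameter space. Section 5 provides one.

**Related literature:** The sharp bounds go back to Makarov (1982) and Frank et al. (1987). See Fan and Park (2010) for covariates and Lu et al. (2018) for ordinal outcomes.

For a fixed query, inference proceeds by learning an individualized rule and evaluating it on new data (Luedtke and van der Laan, 2016; Kallus, 2022). Ji et al. (2026) and Fava (2026) show that this gives valid bounds however poor the rule is, and we use their principle. Fava's results are pointwise in the margin, and Ji et al. select among finitely many models for one query. Firpo et al. (2023) obtain bands uniform in the margin without covariate adjustment. Khandamiryan and Semenova (2026) treat finite-dimensional conditional linear programs. In a related problem, Korobka and Semenova (2026) list a growing number of thresholds as open. We know of no earlier optimal rates for covariate-adjusted bounds over a family of queries. The point-identified precedents are Miller and Siegmund (1982) and Berk et al. (2013).

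Our lower bounds use the second-moment method (Ingster and Suslina, 2003) with a rank-one prior, as in spiked matrix models (Perry et al., 2018). The smooth upper bound uses a discrete form of the entropy bound of Bronshtein (1976). Section 5 adapts the calibration arguments used for omniprediction (Gopalan et al., 2023; Okoroafor et al., 2025).

## 2. The probability of benefit and its partial identification

Let $W\in\mathbb R^p$ with $p\ge2$. Rescale the outcome to $(0,1)$, and let $Y=Y^A$. Given $W=w$, the potential outcome $Y^a$ has distribution function $F_a(\cdot\mid w)$ and a density $f_a(\cdot\mid w)$. Put
$$G(s,t\mid w)=F_0(s\mid w)-F_1(t\mid w),\qquad \Delta(y\mid w)=G(y,y\mid w).$$
For a stratum-specific query, apply everything within the stratum.

**Assumption 1 (Conditional ignorability).** $Y^a\perp A\mid W$ for $a\in\{0,1\}$.

**Assumption 2 (Known propensity score).** The function $\pi(w)=\mathbb P(A=1\mid W=w)$ is known and takes values in $[\pi_0,1-\pi_0]$, where $\pi_0>0$.

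Estimated propensity scores are discussed in Section 4.

**Definition 1.** A *benefit region* is an open set $D\subseteq(0,1)^2$ such that $(s,t)\in D$ implies $(s',t')\in D$ whenever $0<s'\le s$ and $t\le t'<1$. Its probability of benefit is $\mathbb P((Y^0,Y^1)\in D)$.

Thresholds $0=c_0<c_1<\dots<c_K=1$ give the region $D_c=\bigcup_k\{y^0<c_k<y^1\}$, whose probability is the probability of tiered benefit. Let $\mathcal T_K$ be the family of these regions with at most $K$ tiers, and let $\mathcal T=\bigcup_K\mathcal T_K$. The sets $\{\phi(y^1)-\phi(y^0)>\delta\}$, with $\phi$ continuous and increasing, are also benefit regions. They describe the distribution of individual treatment effects on every such scale.

**Proposition 1 (Makarov bounds).** Let $S(D)=\{(s,t)\in[0,1]^2:(0,s)\times(t,1)\subseteq D\}$ and $\lambda_D(w)=\max_{S(D)}G(\cdot\mid w)$. The sharp bounds on the probability of benefit are
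$$\Lambda(D)=\mathbb E\lambda_D(W),\qquad \Upsilon(D)=1-\mathbb E\max\{-G(s,t\mid W):((s,1)\times(0,t))\cap D=\varnothing\}.$$
In particular,
$$\Lambda(D_c)=\mathbb E\max_{0\le k\le K}\Delta(c_k\mid W),\qquad \Upsilon(D_c)=1-\mathbb E\max_{1\le k\le K}\{F_1(c_k\mid W)-F_0(c_{k-1}\mid W)\}.$$

This result is known, and Appendix A.1 recalls its proof. For $K\ge3$ these bounds can be narrower than the sums of Fréchet bounds in de Aguas et al., which are valid but not sharp. For tier probabilities $(\frac12,\frac12,0)$ without treatment and $(\frac12,0,\frac12)$ with treatment, those sums give $[0,1]$, although the probability of tiered benefit must equal $\frac12$.

## 3. The price of simultaneous inference

**Definition 2.** A band $(\widehat L,\widehat U)$ for a family $\mathcal D$ is *honest* if, under every law with the given propensity score,
$$\mathbb P\big(\widehat L(D)\le\Lambda(D)\text{ and }\Upsilon(D)\le\widehat U(D)\text{ for all }D\in\mathcal D\big)\ge0.95.$$
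Its *excess* is $\sup_{D\in\mathcal D}\max\{\Lambda(D)-\widehat L(D),\ \widehat U(D)-\Upsilon(D)\}$. The *price* $\varepsilon_n(P,\mathcal D)$ is the infimum of the $\varepsilon$ for which some honest band has excess at most $\varepsilon$ with probability at least $1/2$ under $P$. The quantity $\varepsilon_n^-\le\varepsilon_n$ is defined in the same way, counting only $\Lambda-\widehat L$.

The band in this definition may be tailored to $P$. A lower bound on the price therefore applies even to an analyst with a perfect working model.

A single region has price $O(n^{-1/2})$ at every law. So does the family of all regions when there are no covariates, by the Dvoretzky–Kiefer–Wolfowitz inequality. The next results show what happens when covariates and many regions are combined.

Throughout, $n\ge4$, and $c,C$ denote positive constants that depend only on $\pi_0$ and on the density bound $B$ below. We adopt the usual convention that suprema of empirical processes are measurable.

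**Theorem 1.** Let $\mathcal D$ be a family of benefit regions with VC dimension $V\in[4,\infty]$, and let $d=\min(V,n)$. Then
$$c\sqrt{\frac dn}\ \le\ \sup_P\varepsilon_n^-(P,\mathcal D)\ \le\ \sup_P\varepsilon_n(P,\mathcal D)\ \le\ C\sqrt{\frac{d\log(en/d)}n}.$$
For $\mathcal D=\mathcal T_K$ with $3\le K\le n$, both suprema have exact order $\sqrt{K\log(en/K)/n}$.

Thus uniformly consistent honest bands exist exactly when the VC dimension is finite. This is the criterion of Vapnik and Chervonenkis (1971) for fully observed pairs $(Y^0,Y^1)$. In that setting chaining removes the logarithm. Here it cannot, because a small change in a threshold can change the optimal rule for a constant fraction of the population.

The family $\mathcal T$ has infinite VC dimension, so a nontrivial rate requires a restriction on $P$. Fix $B\ge2$ and define three classes of laws by conditions that hold for every $w$:

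- $\mathfrak P_1$: both densities are at most $B$.
- $\mathfrak P_2$: both densities lie in $[1/B,B]$ and are $B$-Lipschitz in $y$.
- $\mathfrak P_\times$: both densities are at most $B$ and cross at most twice, meaning that $\Delta(\cdot\mid w)$ has at most three monotone pieces.

The last class includes Gaussian outcome models on the logistic scale, with bounded means and with variances bounded above and below. Honesty is still required over all laws.

**Theorem 2.** Let $\mathcal D$ be any family of benefit regions containing $\mathcal T$, for instance the family of all of them. Then
$$\sup_{P\in\mathfrak P_1}\varepsilon_n(P,\mathcal D)\asymp n^{-1/3},\qquad \sup_{P\in\mathfrak P_2}\varepsilon_n(P,\mathcal D)\asymp n^{-2/5},\qquad \sup_{P\in\mathfrak P_\times}\varepsilon^-_n(P,\mathcal T)\asymp\sqrt{\frac{\log n}n}.$$
Moreover, the laws $P_1\in\mathfrak P_1$ and $P_2\in\mathfrak P_2$ of Example 1, which do not depend on $n$, satisfy $\varepsilon_n^-(P_\nu,\mathcal T)\asymp n^{-\nu/(2\nu+1)}$.

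**Example 1:** Let $\pi=1/2$, and let $W=(W',W'')$ be uniform on $[0.2,0.3]\times[0.7,0.8]$. Set
$$F_0(y\mid w)=y,\qquad F_1(y\mid w)=y-\varphi_\nu(y-w')-\varphi_\nu(y-w'').$$
Here $\varphi_\nu$ is even, $\frac12$-Lipschitz, nonincreasing on $[0,\infty)$ and supported in $[-0.1,0.1]$. For some $b>0$ it equals $\varphi_\nu(0)-b|t|^\nu$ when $|t|\le0.05$. We take $\varphi_2$ infinitely differentiable, with $|\varphi_2''|\le1$.

These densities cross three times, so the crossing condition cannot be relaxed. Those of $P_2$ are infinitely differentiable, so further smoothness in $y$ does not improve on $n^{-2/5}$. The obstacle is that both laws are exceptional for the untiered problem. The two peaks of $\Delta$ are tied, and the fine placement of the thresholds decides which one wins.

The price is not confined to regions that happen to be unlucky in the sample. It is also paid at regions that can be named beforehand.

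**Proposition 2.** For $d$ large enough in Theorem 1, there is a law under which every honest band satisfies
$$\mathbb P\big(\Lambda(D)-\widehat L(D)\ge c\sqrt{d/n}\big)\ge0.1$$
for some nonrandom $D\in\mathcal D$. For large $n$, the same holds for $\mathcal T$ under $P_\nu$, with rate $n^{-\nu/(2\nu+1)}$.

The upper bounds follow from Proposition 3 below. The lower bounds are proved in Appendices A.3 and A.4.

## 4. Estimation and inference at a potentially exceptional law

Let $\widehat F_0,\widehat F_1$ be continuous conditional distribution functions fitted on separate data. We treat them as fixed. Their error is
$$e(w)=\sum_a\|\widehat F_a(\cdot\mid w)-F_a(\cdot\mid w)\|_\infty,\qquad \rho=\mathbb E\,e(W).$$
The one-step corrected contrast at $z=(s,t)$ is
$$Z(z)=\widehat G(z\mid W)+\frac{1-A}{1-\pi(W)}\big(\mathbb I[Y\le s]-\widehat F_0(s\mid W)\big)-\frac A{\pi(W)}\big(\mathbb I[Y\le t]-\widehat F_1(t\mid W)\big).$$
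It satisfies $\mathbb E[Z(z)\mid W]=G(z\mid W)$ and $|Z|\le\beta:=2/\pi_0$.

A *rule* for $D$ is a map $w\mapsto z_D(w)\in S(D)$. Every rule has nonnegative *regret* $\Lambda(D)-\mathbb EZ(z_D(W))$, whether or not there are ties. The task is to choose rules that have small regret and vary little with $D$. We use four constructions.

1. For a VC family, optimize over each unit's own grid of fitted quantiles.
2. For bounded densities, optimize over a common grid.
3. For smooth densities, select a point of $S(D)$ using only the rounded heights of parabolas that touch $S(D)$.
4. For two crossings, compare only the thresholds next to the peak of $\widehat\Delta$, and control the noise tier by tier.

**Proposition 3.** For each upper bound $r_n$ in Theorems 1 and 2, there is a band that is honest for every choice of $\widehat F$. At each law in the stated class, its excess is at most $C(r_n+\rho)$ with probability at least $0.95$. For $\mathfrak P_\times$ this concerns the lower limits.

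The proof is in Appendix A.2. Taking $\widehat F=F$ gives the upper bounds on the price. Evaluating a limit requires no search over the family and no bootstrap.

In an observational study, replace $\pi$ by a separately fitted $\widehat\pi\in[\pi_0,1-\pi_0]$. Then
$$|\mathbb E[Z(z)\mid W]-G(z\mid W)|\le|\widehat\pi-\pi|(W)\,e(W)/\pi_0$$
for every $z$. Simultaneous coverage therefore holds up to the single product remainder $\mathbb E[|\widehat\pi-\pi|\,e]/\pi_0$.

## 5. A substitution estimator

One-step estimates for different regions need not come from a common distribution. We now build one fitted law whose plug-in bounds are all valid together.

Call $\gamma(F)=\pm\{F_0(s)-F_1(t)\}$ a *contrast*. Put $Z(\gamma)=\pm Z(s,t)$, extended linearly to averages of contrasts. Given finite sets of contrasts $\Gamma_1,\dots,\Gamma_N$, let
$$\lambda_j(F)=\max_{\gamma\in\Gamma_j}\gamma(F),\qquad \Lambda_j=\mathbb E\lambda_j(F(\cdot\mid W)).$$
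Let $\mathcal F$ be either all pairs of absolutely continuous distribution functions on $[0,1]$, or those with densities at most $B$. Put $x=\log(6N/\alpha)$ and $\theta=\sqrt{x/n}/(2\beta)$. Start with weights $\omega_j^\pm=1$, and process the units $i=1,\dots,n$ as follows.

(i) Let $\tilde\gamma_{ji}\in\Gamma_j$ maximize $\gamma(\widehat F(\cdot\mid W_i))$.

(ii) Find a saddle point $(F_i^*,(\gamma_{ji})_j)$ of
$$\min_{F\in\mathcal F}\ \max_{\gamma_j\in\operatorname{conv}\Gamma_j}\ \sum_j\{\omega_j^+\gamma_j(F)-\omega_j^-\tilde\gamma_{ji}(F)\}.$$
This is a finite linear program.

(iii) Multiply $\omega_j^+$ by $\exp\theta\{\gamma_{ji}(F_i^*)-Z_i(\gamma_{ji})\}$, and multiply $\omega_j^-$ by $\exp\theta\{Z_i(\tilde\gamma_{ji})-\tilde\gamma_{ji}(F_i^*)\}$.

The fitted law draws a unit $i$ uniformly and gives it the conditional distributions $F_i^*$.

**Proposition 4.** Suppose that $F(\cdot\mid w)\in\mathcal F$ for every $w$. With probability at least $1-\alpha$, for all $j$,
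$$\Lambda_j-2\rho-6\beta\sqrt{x/n}\ \le\ \frac1n\sum_i\lambda_j(F_i^*)\ \le\ \Lambda_j+6\beta\sqrt{x/n}.$$

The proof is in Appendix A.5. For fixed tiers, take $N=2$, with $\Lambda_1=\Lambda(D_c)$ and $\Lambda_2=1-\Upsilon(D_c)$. This gives a substitution estimator with finite-sample root-$n$ margins, computed in one pass after a single model fit.

Under $\mathfrak P_1$, take the $e^{O(n^{1/3})}$ grid sets of Appendix A.2, for both the lower and the upper bounds. The plug-in bounds of one fitted law are then valid to within $Cn^{-1/3}$ for every benefit region.

## 6. Discussion

Covariate adjustment preserves the root-$n$ rate for a prespecified definition of benefit, given a good working model. It can lose that rate once the definition is left open. Prespecifying the tiers thus has a statistical value that is absent from unadjusted analyses. Under Gaussian-type outcome models, however, lower limits for every tier system cost at most a factor $\sqrt{\log n}$.

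Several questions remain. The logarithm in Theorem 1 is needed for tiers but not for a family of $2^d$ regions, so the VC dimension alone cannot determine it. The crossing result covers lower limits only. The fitting error $\rho$ enters Proposition 3 at first order, and we do not claim that this dependence is optimal. The substitution estimator takes superpolynomial time when applied to all regions. Finally, we have not optimized constants or studied the bands numerically.

## Appendix A. Proofs and derivations

### A.1 Proof of Proposition 1

Condition on $W=w$. The rectangle $(0,s)\times(t,1)$ has probability at least $G(s,t)$, so $D$ has probability at least $\lambda_D$.

Conversely, suppose $\lambda_D<\lambda'\le1$. For $U$ uniform, set $Y^0=F_0^{-1}(U)$ and $Y^1=F_1^{-1}((U-\lambda')\bmod 1)$. If $U>\lambda'$, then $G(Y^0,Y^1)=\lambda'>\lambda_D$, so the pair lies outside $S(D)\supseteq D$. Hence $D$ has probability at most $\lambda'$.

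For the upper bound, apply the same argument to the complement of $D$ with the arms exchanged. The formulas for tiers follow by listing the maximal rectangles. ∎

### A.2 Proof of Proposition 3

We construct lower limits for which coverage and accuracy each fail with probability at most $1/40$. Upper limits follow by taking complements and exchanging the arms. This operation preserves monotonicity, VC dimension and the density conditions, which are all that the first three constructions use. Write $\mathbb P_n$ for the sample average, and break ties in a fixed order.

**VC families.** The case $V\ge n$ is trivial, so let $V=d<n$. Put $J=\lceil\sqrt{n/d}\rceil+2$. Let $\Pi(w)$ be the set of pairs
$$\big(\widehat F_0^{-1}(j/J\mid w),\ \widehat F_1^{-1}(k/J\mid w)\big),\qquad 1\le j,k<J.$$
Let $z_D(w)$ maximize $\widehat G(\cdot\mid w)$ over $(D\cap\Pi(w))\cup\{(0,0)\}$.

Any point of $D$ with $\widehat G>2/J$ can be moved left and up to a point of $\Pi(w)$. This keeps it in $D$ and lowers $\widehat G$ by at most $2/J$. The regret is therefore at most $2/J+2\rho$.

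On any $n$ observations, the values $Z_i(z_D(W_i))$ depend on $D$ only through its trace on at most $nJ^2$ points. By Sauer's lemma they form at most $N=(enJ^2/d)^d$ different vectors. Symmetrization, the maximal inequality for finite classes and the bounded differences inequality (Boucheron et al., 2013) give, with probability at least $39/40$,
$$\sup_D|(\mathbb P_n-\mathbb E)Z(z_D(W))|\le2\beta\sqrt{2\log(2N)/n}+\beta\sqrt{2\log(40)/n}.$$
Subtract the right side from $\mathbb P_nZ(z_D(W))$ to obtain $\widehat L(D)$.

For $\mathcal T_K$, a single threshold has at most $4m+1$ traces on $m$ points. Hence the family has at most $(e(4m+1)/K)^K$ traces when $m\ge K$. The same proof then applies with $d=K$.

The other constructions use the following bound.

**Lemma 1.** Let $X$ be a function of $O$ with $|X|\le2\beta$. For $0<\theta\le1/(4\beta)$ and $x>0$, put $\ell(X)=\mathbb P_n(X-\theta X^2)-x/(n\theta)$. Each inequality in
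$$\mathbb EX-3\theta\,\mathbb EX^2-\frac{2x}{n\theta}\le\ell(X)\le\mathbb EX$$
fails with probability at most $e^{-x}$.

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+3y^2$. Take $y=\theta X$, use independence, and apply Markov's inequality. ∎

We will write $Z(z_D(W))$ as a sum of pieces drawn from at most two finite lists, and let $\widehat L(D)$ be the sum of the corresponding $\ell(X)$. For a list of at most $N$ pieces we use $x=\log(80N)$. Coverage then holds under every law.

When the densities are at most $B$, boundedness of $Z$ also gives
$$\mathbb E[\{Z(z)-Z(z')\}^2\mid W]\le2\beta\,\mathbb E[|Z(z)-Z(z')|\mid W]\le C\{\|z-z'\|+e(W)\}.\tag{1}$$

**Bounded densities.** Let $J=\lceil n^{1/3}\rceil$, and maximize $\widehat G$ over the points of $S(D)$ on the grid of mesh $1/J$. Rounding $s$ down and $t$ up stays in $S(D)$, so the regret is at most $2B/J+2\rho$.

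Such a grid set is determined by a monotone lattice path, so there are at most $4^{J+1}$ of them. Lemma 1 with one piece and $\theta=1/(4\beta J)$ gives excess $C(1/J+J^2/n+\rho)$.

**Lipschitz densities.** Let $J=\lceil n^{1/5}\rceil$ and $M=\lceil B^2\rceil+1$. Let $S$ be the set of points of $S(D)$ on the grid of mesh $J^{-2}$. Passing to $S$ loses at most $2B/J^2$.

Use coordinates $u=(s+t)/2$ and $v=(s-t)/2$. For integers $-J\le j\le2J$, let $z_j$ maximize $q_j(z)=v-M(u-j/J)^2$ over $S$. Put
$$k_j=\lfloor J^2q_j(z_j)\rfloor,\qquad R_j=\{z\in[0,1]^2:q_j(z)\ge k_j/J^2\}.$$
Let $\hat\jmath(w)$ maximize $\min_{R_j}\widehat G(\cdot\mid w)$, and use the rule $z_{\hat\jmath(w)}$.

*Step 1: regret.* Fix $w$, and extend the densities as constants beyond $[0,1]$. Then $2/B\le\partial G/\partial v\le2B$ on the whole plane. Let $z^*$ maximize $G$ over $S$, and set
$$m=\frac{f_1(t^*)-f_0(s^*)}{f_0(s^*)+f_1(t^*)}\in[-1,1],\qquad r=u-u^*.$$
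On the line $v=v^*+mr$ the linear Taylor term vanishes, so $G\ge G(z^*)-2Br^2$ there. Hence $G\ge G(z^*)$ on and above the parabola $v=v^*+mr+B^2r^2$.

Choose $j$ with $|2M(u^*-j/J)-m|\le M/J$. Every point $z\in R_j$ has $q_j(z)\ge q_j(z^*)-J^{-2}$, and so
$$v\ge v^*+2M(u^*-j/J)r+Mr^2-J^{-2}\ge v^*+mr+B^2r^2-(1+M^2/4)J^{-2}.$$
Thus $\min_{R_j}G\ge G(z^*)-CJ^{-2}$. Since $z_{\hat\jmath}\in R_{\hat\jmath}$, the regret is at most $CJ^{-2}+2\rho$.

*Step 2: counting.* Call $(k_j,\lfloor Ju_j\rfloor)_j$ the *type* of $S$, where $u_j$ is the $u$-coordinate of $z_j$. The sequence
$$\phi_j=J^2q_j(z_j)+Mj^2=\max_S\{J^2(v-Mu^2)+2MJuj\}$$
is convex with increments in $[0,2MJ]$, and the $u_j$ are nondecreasing.

The integer parts of the increments form a nondecreasing sequence, for which there are $e^{CJ}$ possibilities. Each increment of $\lfloor\phi_j\rfloor=k_j+Mj^2$ exceeds the corresponding integer part by $0$ or $1$. The initial value has $O(J^2)$ possibilities, and the monotone sequence $\lfloor Ju_j\rfloor$ has $e^{CJ}$. So there are at most $e^{CJ}$ types.

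The type determines $\hat\jmath(\cdot)$. It also determines points $z_j'\in[0,1]^2$ with $\|z_j-z'_j\|\le C/J$, because $v_j=q_j(z_j)+M(u_j-j/J)^2$.

*Step 3: pieces.* The first piece is $Z(z'_{\hat\jmath})$, from a list of size $e^{CJ}$. With $\theta=1/(4\beta J^2)$ it costs $C(J^{-2}+J^3/n)$.

The second piece is $Z(z_{\hat\jmath})-Z(z'_{\hat\jmath})$. It is determined by the tuple $(z_j)_j$, so it comes from a list of size $e^{CJ\log(2J)}$. With $\theta=1/(4\beta J)$, inequality (1) bounds its cost by $C(J^{-2}+\rho+J^2\log(2J)/n)$. The total is $C(n^{-2/5}+\rho)$.

**Two crossings.** Replace $\widehat F(\cdot\mid w)$ by a pair that satisfies the conditions of $\mathfrak P_\times$ and is nearest to it up to $1/n$. For $P\in\mathfrak P_\times$, the new error is at most $2e(w)+1/n$.

If $\widehat\Delta$ rises, falls and rises, let $m$ be the end of its first piece. If it falls, rises and falls, let $m$ be the end of its second piece. Pieces may be degenerate. In either case $m$ is a global maximizer, and the best threshold of any tier system is one of the two adjacent to $m$. Indeed, in the first case the left neighbour dominates all thresholds to its left and has a nonnegative value. The right neighbour dominates the rest of the falling piece, and the last piece is nonpositive. The second case is symmetric.

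Let $J=\lceil\sqrt{n/\log n}\rceil$. Associate the point $\zeta_j=((j-1)/J,\,j/J)$ with the cell $[(j-1)/J,\,j/J]$. Call a cell *occupied* if it contains one of $c_0,\dots,c_K$. In that case $\zeta_j\in S(D_c)$.

Let $\mu(w)$ index a cell containing $m$. If this cell is occupied, the rule selects $\zeta_\mu$. Otherwise $j<\mu<k$ for consecutive occupied cells $j,k$, and the rule selects whichever of $\zeta_j,\zeta_k$ has the larger $\widehat G$. Call this point $\zeta_{jk}(w)$. The regret is at most $C(1/J+\rho)$, and
$$Z(z_{D_c})=Z(\zeta_\mu)+\sum_{(j,k)}X_{jk},\qquad X_{jk}=\mathbb I[j<\mu<k]\{Z(\zeta_{jk})-Z(\zeta_\mu)\},$$
where the sum is over consecutive occupied cells.

There are at most $J^2$ pieces in all, so $x\le C\log n$. Use $\theta=1/(4\beta J)$ for the first piece and $\theta_{jk}=1/(4\beta(k-j))$ for $X_{jk}$. The events $\{j<\mu<k\}$ in the sum are disjoint, so (1) gives
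$$\sum\theta_{jk}\mathbb EX_{jk}^2\le C(1/J+\rho),\qquad \sum\frac{x}{n\theta_{jk}}\le\frac{CJ\log n}n.$$
The first piece obeys the same bounds. The excess is at most $C(\sqrt{\log n/n}+\rho)$. ∎

### A.3 Proof of the lower bounds in Theorems 1 and 2

Take $\pi=1/2$. Let $\xi$ be a bounded function of $O$ with $\mathbb E[\xi\mid W,A]=0$ and with constant $\mathbb E[\xi^2\mid W]=\kappa$. For functions $|h_\sigma|\le1$ and $0<\eta\le1/\|\xi\|_\infty$, define
$$dQ_\sigma=\{1+\eta h_\sigma(W)\xi\}\,dP.$$
This leaves the law of $(W,A)$ unchanged. Let $\overline Q$ be the mixture of the $Q_\sigma^n$ under a prior on $\sigma$. For independent draws $\sigma,\tau$ from the prior,
$$1+\chi^2(\overline Q,P^n)=\mathbb E_{\sigma,\tau}\big(1+\kappa\eta^2\,\mathbb E_W[h_\sigma h_\tau]\big)^n.\tag{2}$$

**Lemma 2.** Suppose that $\chi^2(\overline Q,P^n)\le1/4$, and that for each $\sigma$ some $D_\sigma\in\mathcal D$ has $\Lambda_{Q_\sigma}(D_\sigma)\le\Lambda_P(D_\sigma)-\varepsilon$. Then $\varepsilon_n^-(P,\mathcal D)\ge\varepsilon$.

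*Proof.* Consider the event that $\widehat L(D_\sigma)>\Lambda_P(D_\sigma)-\varepsilon$ for all $\sigma$. By honesty it has probability at most $0.05$ under each $Q_\sigma^n$. The total variation distance between $\overline Q$ and $P^n$ is at most $1/4$, so the event has $P^n$-probability at most $0.3$. ∎

Three of our four constructions share the following structure. Both $W=(W',W'')$ and $\sigma=(\sigma',\sigma'')$ have independent components, and $h_\sigma=x_{\sigma'}(W')\,x_{\sigma''}(W'')$. Each factor has mean zero, equals $\pm1$ on a fixed event of probability $p_0$, and vanishes elsewhere. Passing from $P$ to $Q_\sigma$ changes $\lambda_{D_\tau}(w)$ by exactly
$$\eta\,h_\sigma(w)\,\mathbb I[x_{\tau'}(w')=1,\ x_{\tau''}(w'')=-1].\tag{3}$$
Put $R'=\mathbb E_W[x_{\sigma'}x_{\tau'}]$, and define $R''$ likewise. Since $x_\sigma\mathbb I[x_\tau=\pm1]=x_\sigma(1\pm x_\tau)/2$, averaging (3) gives
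$$\Lambda_{Q_\sigma}(D_\tau)=\Lambda_P(D_\tau)-\eta R'R''/4.\tag{4}$$

**Lemma 3.** In this structure, suppose that $R=R'$ and $R=R''$ both satisfy $\mathbb E_{\sigma,\tau}e^{tR}\le e^{t^2/(2H)}$ for all $t$. If $n\kappa\eta^2\le H/2$, then $\chi^2(\overline Q,P^n)<0.16$ and $\varepsilon_n^-(P,\mathcal D)\ge p_0^2\eta/4$.

*Proof.* Put $t=n\kappa\eta^2$, and let $N$ be an independent standard normal variable. The right side of (2) is at most
$$\mathbb Ee^{tR'R''}\le\mathbb Ee^{t^2R'^2/(2H)}=\mathbb Ee^{tR'N/\sqrt H}\le\mathbb Ee^{t^2N^2/(2H^2)}=(1-t^2/H^2)^{-1/2}<1.16.$$
For $\tau=\sigma$ we have $R'=R''=p_0$. Now apply (4) and Lemma 2. ∎

Call a vector of $2J$ signs *balanced* if its second half is the negative of its first half. Fix a smooth function $g$ on $[0,1]$ that equals $0$ on $[0,\frac12]\cup\{1\}$ and $1$ on $[\frac58,\frac78]$.

**An arbitrary family.** Let $J=\lfloor d/4\rfloor$, and take $4J$ shattered points $(s_i,t_i)$. By monotonicity of the regions, they can be ordered so that both coordinates increase strictly.

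Let $W'$ be uniform on the first $2J$ indices and $W''$ on the last $2J$. Let $\sigma',\sigma''$ be uniform balanced sign vectors, and let $x_{\sigma'},x_{\sigma''}$ read off the sign at the given index. Choose $D_\sigma\in\mathcal D$ to contain exactly the points with sign $+1$.

Put $I_i=(s_i,s_i+h)$ and $I^*_j=(t_j-h,t_j)$. For small $h$, the intervals of each kind are disjoint. Moreover, each $I_i\times I_j^*$ lies inside $D_\sigma$ if $(s_i,t_j)\in D_\sigma$, by openness, and outside it otherwise, by monotonicity.

Given $W=(i,j)$, let $Y^0$ be uniform on $I_i$ with probability $m$ and uniform on $I_j$ otherwise. Let $Y^1$ be uniform on $I_i^*$ or on $I_j^*$, each with probability $\frac12$. For $m\le\frac12$, the sharp lower bound is as follows.

| Signs of $i,j$ | Benefit event | $\lambda$ |
|---|---|---|
| $+,-$ | $Y^0\in I_i$ | $m$ |
| $-,+$ | $Y^1\in I_j^*$ | $1/2$ |
| $+,+$ | everything, except possibly $I_j\times I_i^*$ | $1$ or $1/2$, not depending on $m$ |
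| $-,-$ | nothing, except possibly $I_i\times I_j^*$ | $0$ |

Take $m=\frac14$ under $P$, and $\xi=(1-A)\{4\,\mathbb I[Y\in I_i]-\frac43\mathbb I[Y\in I_j]\}$. Then $m=\frac14+\eta h_\sigma$ under $Q_\sigma$, so (3) holds for $\eta\le\frac14$.

Each of $R',R''$ is an average of $J$ independent signs, so we may take $H=J$. Lemma 3 with $\eta=c\sqrt{J/n}$ gives the lower bound $c\sqrt{d/n}$.

**At most $K$ tiers.** Let $J=\lfloor(K-1)/2\rfloor$, $q=\max(2,\lfloor(n/J)^{1/3}\rfloor)$ and $\delta=1/(32q)$. Split $(0,1)$ into $2J$ equal blocks. Let $W'=(i,u')$ and $W''=(j,u'')$, with all four parts independent. Here $i$ is uniform on the first $J$ blocks, $j$ is uniform on the last $J$, and $u',u''$ are uniform balanced vectors of $2q$ signs.

Put $y_r=\frac18+\frac r{8q}$ for $1\le r\le2q$. Let $\psi_w$ be the piecewise linear function that vanishes at $0,\frac12,1$ and satisfies
$$\psi_w(y_r)=\delta(3-u'_r),\qquad \psi_w(\tfrac12+y_r)=\delta(2-u''_r).$$
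Its slopes are at most $\frac12$ in absolute value. Let $T$ be the distribution function of the uniform law on blocks $i$ and $j$. Set $F_0=T$, $F_1=T-\psi_w(T)$ and $\xi=(1-A)g'(T(Y))$. Under $Q_\sigma$, the function $F_0$ increases by $\eta h_\sigma g(T)$.

Let $\sigma$ assign to each block $l$ an independent uniform index $\sigma_l\in\{1,\dots,2q\}$. The region $D_\sigma$ has one threshold in each block, at relative position $2y_{\sigma_l}$. Put $x_{\sigma'}=u'_{\sigma_i}$ and $x_{\sigma''}=u''_{\sigma_j}$.

Thresholds outside blocks $i$ and $j$ have $T\in\{0,\frac12,1\}$, so $\Delta=0$ there under all these laws. Under $P$, the other two thresholds of $D_\tau$ have $\Delta=\delta(3-x_{\tau'})$ and $\Delta=\delta(2-x_{\tau''})$. The second wins exactly when $(x_{\tau'},x_{\tau''})=(1,-1)$. The two values differ by at least $\delta$, and only the second is perturbed. So (3) holds for $\eta\le\delta$.

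Now $R'$ is an average of $J$ independent variables, each equal to $\pm1$ with probability $1/(2q)$ apiece and to $0$ otherwise. The same holds for $R''$. The moment generating function of these variables satisfies
$$1+(\cosh t-1)/q\le e^{2t^2/\log q}.$$
To see this, use $\cosh t-1\le t^2\sqrt q/2$ when $|t|\le\frac12\log q$, and bound the left side by $e^{|t|}$ otherwise. Hence we may take $H=J\log(q)/4$.

For small $c$, the choice $\eta=c\sqrt{J\log(q)/n}$ is at most $\delta$. Since $J\log q\asymp K\log(en/K)$, Lemma 3 completes the proof of Theorem 1.

**The laws $P_\nu$.** Let $J=\lceil n^{1/(2\nu+1)}\rceil$ and $h=1/(400J)$. Split each of $[0.2,0.3]$ and $[0.7,0.8]$ into $2J$ cells of length $20h$. Give these cells uniform balanced signs $\sigma'$ and $\sigma''$. Let $x_{\sigma'}$ equal the sign of the cell on the first twentieth of that cell, and zero elsewhere. Define $x_{\sigma''}$ likewise. Thus $p_0=1/20$, and we may take $H=J$.

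The region $D_\sigma$ has one threshold per cell, at the following distance from the cell's left end.

| | Sign $-1$ | Sign $+1$ |
|---|---|---|
| First interval | $2h$ | $6h$ |
| Second interval | $4h$ | $8h$ |

Suppose $h_\sigma(w)\ne0$. The threshold of $D_\tau$ nearest to each peak is then the one in its own cell, at distance in $[(k-1)h,kh]$ when the table entry is $kh$. So the second peak wins exactly when $(x_{\tau'},x_{\tau''})=(1,-1)$, and the two values of $\Delta$ differ by at least $bh^\nu$.

With $\xi=(1-A)g'(Y)$, the law $Q_\sigma$ adds $\eta h_\sigma$ to $\Delta$ on the second interval and nothing on the first. Hence (3) holds for $\eta\le bh^\nu$. Take $\eta=cJ^{-\nu}$, so that $n\eta^2\le c^2J$. Lemma 3 gives $\varepsilon_n^-(P_\nu,\mathcal T)\ge cn^{-\nu/(2\nu+1)}$.

**The class $\mathfrak P_\times$.** Let $q=\max(16,\lceil n^{1/3}\rceil)$ and $\delta=1/(64q)$. Let $W$ encode $q$ independent uniform signs $u_1,\dots,u_q$. Let $\psi_u$ be piecewise linear, zero on $[0,\frac58]\cup\{1\}$, and equal to $\delta u_r$ at $y_r=\frac58+\frac r{4q}$. Set
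$$F_0(y\mid u)=y,\qquad \Delta(y\mid u)=\tfrac14\min(y,1-y)+\psi_u(y).$$
Since $|\psi_u'|\le\frac18$, the densities are at most $2$ and cross once.

Take $r$ uniform on $\{1,\dots,q\}$, with $h_r=-u_r$ and $\xi=(1-A)g'(Y)$. For the two thresholds $1-y_r$ and $y_r$, the conditional lower bound is $\frac14(1-y_r)+\delta\,\mathbb I[u_r=1]$. If $\eta\le\delta$, then $Q_r$ replaces $\delta$ by $\delta-\eta$ in this expression, which lowers $\Lambda$ by $\eta/2$.

The $h_r$ are orthonormal, so (2) gives $\chi^2\le q^{-1}e^{n\kappa\eta^2}$. For $\eta=c\sqrt{\log(q)/n}$ with $c$ small, we have $\eta\le\delta$ and $\chi^2\le q^{-1/2}\le\frac14$. Lemma 2 completes the proof of Theorem 2. ∎

### A.4 Proof of Proposition 2

We use the blowing-up argument of Ahlswede et al. (1976). In the constructions for an arbitrary family and for $P_\nu$, the prior $\mu$ is uniform on $2J$ free signs. Assume $J\ge300$, and reduce $\eta$ by a constant factor so that $n\kappa\eta^2\le J/128$. Put $\varepsilon=p_0^2\eta/16$ and
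$$\mathcal A=\{\tau:\widehat L(D_\tau)>\Lambda_P(D_\tau)-\varepsilon\}.$$

Suppose that $P^n(\tau\in\mathcal A)>0.9$ for every $\tau$. By Markov's inequality, $\mu(\mathcal A)\ge\frac12$ with $P^n$-probability at least $0.8$. By Lemma 3, the same event has $\overline Q$-probability at least $0.6$.

Let $\mathcal B$ be the event that $\mu(\mathcal A)\ge\frac12$ and that $\sigma$ is at Hamming distance more than $J/4$ from $\mathcal A$. The bounded differences inequality gives $(\mu\times P^n)(\mathcal B)\le2e^{-J/64}$.

Now draw $\sigma$ from $\mu$ and the data from $Q_\sigma^n$. The likelihood ratio to $\mu\times P^n$ has second moment at most $e^{J/128}$. By the Cauchy–Schwarz inequality, $\mathcal B$ has probability at most $(2e^{-J/128})^{1/2}\le\frac12$ under this law.

So with probability at least $0.1$, some $\tau\in\mathcal A$ lies within distance $J/4$ of $\sigma$. For this $\tau$ we have $R',R''\ge p_0/2$, and (4) gives $\widehat L(D_\tau)>\Lambda_{Q_\sigma}(D_\tau)$. This contradicts honesty. ∎

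### A.5 Proof of Proposition 4

The claim is trivial if $x>n$, so assume $2\beta\theta\le1$. The objective in step (ii) is bilinear and depends on finitely many values of $F$, which range over a polytope. Hence a saddle point exists. Since every $\omega_j^+$ is positive, $\gamma_{ji}(F_i^*)=\lambda_j(F_i^*)$.

Condition on the past and on $W_i$. The weighted sum of the expected exponents in step (iii) is
$$\theta\sum_j(\omega_j^+\gamma_{ji}-\omega_j^-\tilde\gamma_{ji})\big(F_i^*-F(\cdot\mid W_i)\big).$$
This is nonpositive, because $F_i^*$ minimizes the same linear functional over $\mathcal F$.

Each exponent is at most $2\beta\theta\le1$ in absolute value. Using $e^y\le1+y+y^2$, the expected total weight grows by a factor of at most $1+x/n$ per step. Its final value is at most $2Ne^x$. By Markov's inequality, with probability at least $1-\alpha/3$ every final weight is at most $e^{2x}$. On that event, for all $j$,
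$$\sum_iZ_i(\tilde\gamma_{ji})-4\beta\sqrt{nx}\ \le\ \sum_i\lambda_j(F_i^*)\ \le\ \sum_iZ_i(\gamma_{ji})+4\beta\sqrt{nx}.$$

Given the past, $Z_i(\gamma_{ji})$ has mean at most $\Lambda_j$, and $Z_i(\tilde\gamma_{ji})$ has mean at least $\Lambda_j-2\rho$. By the Azuma–Hoeffding inequality, each of these $2N$ sums deviates from the sum of its conditional means by more than $\beta\sqrt{2nx}$, in the relevant direction, with probability at most $e^{-x}$. A union bound finishes the proof. ∎
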